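# How fast can sequential feedback optimization be? The optimal exponent for a chain of lags with bounded inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential feedback optimization obtains its sensitivities by linearizing a plant at the states that the plant actually visits. This paper determines how fast any controller of this kind can be on the following class. The plant is a known chain of $r$ first-order lags with time constant $\tau$, followed by an unknown smooth convex map. The input is confined to a ball, the optimum lies in the concentric ball of half the radius, and the steady-state cost has condition number $\kappa$. With at most one linearization every $T$ steps, the dimension-independent worst-case time to reach a small error $\varepsilon$ is
$$\tau\kappa^{\sigma_r}+T\sqrt\kappa\,\log(1/\varepsilon),\qquad \sigma_r=\max\Big\{0,\ \frac12-\frac3{4r}\Big\},$$
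up to factors polylogarithmic in $\kappa$, for each fixed $r$. Thus two lags cost $\kappa^{1/8}$ time constants and three cost $\kappa^{1/4}$, independently of $\varepsilon$. The lower bound holds for randomized controllers when the input dimension is large. The upper bound is attained by a deterministic controller in every dimension. In comparison, for $r\ge3$ and large $\kappa$, the algorithms of Huang and Grammatico need at least order $\kappa\max\{\tau,T\}\log(1/\varepsilon)$ steps for every step size in $(0,1]$ that is stable on the class.

## 1 Introduction

Feedback optimization (FO) steers a plant to an optimal steady state by running an optimization method in closed loop [4]. Its running time has two sources. One is the computation of sensitivities. The other is physical: after the input changes, the plant needs time to move. In a wind farm, for example, a new set-point passes through actuators and flow transport before it affects a downstream turbine.

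Huang and Grammatico [1] obtain the sensitivity by linearizing the plant at its current, possibly transient, state. Their sequential FO algorithm (SFO) does so at every step, and their multi-timescale variant (SMTFO) does so every $T$ steps. This design ties the two sources of running time together. To obtain a sensitivity at a new point, the controller must first bring the plant there, using a bounded input.

The analysis in [1] bounds the asymptotic error of one update rule. It does not say how much faster another rule could be with the same information, or when more frequent linearization stops helping.

This paper answers both questions, up to logarithmic factors, for a chain of lags followed by a convex nonlinearity. The answer depends on the relative degree between the input and the nonlinearity.

### 1.1 Related work

**Feedback Optimization.** SFO has been extended to include data-driven corrections [2] and random operating conditions [3]. Sufficient timescale separation is quantified in [7]. Separation can be dispensed with under a dominance condition [5] or with an estimator [6], and fast extremum seeking for Wiener–Hammerstein plants is developed in [8]. These works analyze particular controllers. We are not aware of an earlier bound, valid for all controllers, that combines conditioning, relative degree and input limits.

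**Complexity of Convex Optimization.** Smooth strongly convex minimization takes order $\sqrt\kappa\log(1/\varepsilon)$ gradients [9], [10], and a fixed gradient delay multiplies this lower bound by the delay [12]. Continuous-time lower bounds under a time normalization appear in [14], and path lengths of gradient methods are studied in [15]. Here, instead, the waiting time for a gradient depends on how far away it is requested.

The closest work is that of Carmon et al. [13]. Up to logarithms, they show that $\delta^{-2/3}$ calls to an oracle for minimization over balls of radius $\delta$ are necessary and sufficient. The same scaling underlies our exponent, but their model does not charge for moving between balls.

Our hard function adds dead zones, as in Woodworth and Srebro [11], to Nesterov's chain [10]. Our controller applies accelerated inexact proximal steps [16] recursively, with a change of variables of the kind used in gradient sliding [17]. The new element of its analysis is the bound on the lengths of the moves between queries.

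### 1.2 Contributions

All results concern the class defined in Section 2.

**A Lower Bound for All Controllers:** In sufficiently high dimension, every controller that linearizes at visited states, at most once every $T$ steps, needs order $\tau\kappa^{\sigma_r}+T\sqrt\kappa\log(1/\varepsilon)$ steps (Theorem 3.1). It may measure the full state and the output at every step, and it may randomize.

**A Matching Controller:** We attain this bound up to factors polylogarithmic in $\kappa$ while respecting the input constraint (Theorem 4.4). Hence the exponent $\sigma_r$ is exact.

**The Gap to Sequential FO:** For large $\kappa$, we show that stable tunings of SFO and SMTFO need at least order $\kappa\max\{\tau,T\}\log(1/\varepsilon)$ steps (Proposition 5.1). This covers step sizes up to $1$ when $r\ge3$, and up to $1/\tau$ when $r=2$.

Section 2 states the problem. Sections 3 and 4 give the lower and upper bounds, Section 5 compares them with the algorithms of [1], and Section 6 concludes. Proofs are in the appendices.

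**Notations.** Norms are Euclidean, $\mathrm{proj}_{\mathcal X}$ is the projection onto $\mathcal X$, $(s)_+=\max\{s,0\}$, and $\log$ has base two. We write $C$ for absolute constants and $C_r$ for constants that depend only on $r$. Geometric random variables take values in $\{1,2,\dots\}$.

## 2 Problem formulation

Fix integers $r,T\ge1$ and a real number $\tau\ge2$. The state is $x=(x^1,\dots,x^r)\in(\mathbb R^p)^r$, and the plant is
$$x^j_{k+1}=x^j_k+\frac1\tau\big(x^{j-1}_k-x^j_k\big),\quad j=1,\dots,r,\qquad y_k=h(z_k),\tag{1}$$
where $x^0_k:=u_k$ is the input and $z_k:=x^r_k$. The recursion describes $r$ lags in series, or equivalently an upwind discretization of transport over $r$ cells. The plant starts at $x_0=0$, and the input is restricted to $\mathcal U=\{u:\|u\|\le1\}$. We say that the plant is *at rest at $a$* if $x^1=\dots=x^r=a$.

The steady-state input-output map is $h:\mathbb R^p\to\mathbb R$. One may think of $y$ as lost power. With the regularized cost $J(u,y)=\frac12\|u\|^2+y$, the steady-state problem is
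$$\min_{u\in\mathcal U}\ \tilde J(u):=\tfrac12\|u\|^2+h(u).\tag{2}$$

**Assumption 2.1.**

(i) The map $h$ is convex, and $\nabla h$ is $(\kappa-1)$-Lipschitz.

(ii) The minimizer $u^*$ of (2) lies in $\mathcal X:=\{u:\|u\|\le\frac12\}$.

By (i), $\tilde J$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient. Condition (ii) leaves some actuator authority in reserve at the optimum.

This class satisfies Assumptions 2.1 and 2.2 of [1]. Only contractivity needs a comment. The state matrix is $A=(1-\frac1\tau)I+\frac1\tau S$, where $S$ is the block shift, and
$$\|Ax\|^2\le\|x\|^2-\tfrac1\tau(1-\tfrac1\tau)\|x-Sx\|^2 .$$
Since $\|(I-S)^{-1}\|\le r$, the contraction factor lies between $1-1/\tau$ and $1-1/(4r^2\tau)$. We do not impose the additional spectral-radius condition of [1].

For the plant (1), the sensitivity formula of [1] gives
$$\widetilde{\nabla h}(x_k,u_k)=\nabla h(z_k)^\top.\tag{3}$$
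The dynamics are linear and known, so a full linearization contains no further information.

**Definition 2.2.** A controller is *$T$-admissible* if it operates as follows. It knows all the parameters but not $h$. At each time $k$ it observes $(x_k,y_k)$, may request (3), and then selects $u_k\in\mathcal U$. Any two requests are at least $T$ steps apart. Memory, computation and randomization are unrestricted.

SFO is $1$-admissible and SMTFO is $T$-admissible. The definition excludes evaluating a model of $h$ at points that the plant has not visited. We measure the error at time $N$ by $\|z_N-u^*\|$.

## 3 A lower bound for admissible controllers

The hard instance hides a sequence of orthogonal directions. A linearization shows the next direction only after $z$ has moved along the previous one. Convexity and smoothness allow about $\sqrt\kappa$ directions, each requiring a displacement of about $\kappa^{-3/4}$.

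In high dimension, the controller cannot push appreciably along a direction before seeing it. Once it starts, a bounded input moves $z$ by at most $(t/\tau)^r$ in $t$ steps. Each direction therefore takes about $\tau\kappa^{-3/(4r)}$ steps, and never fewer than $T$.

**Theorem 3.1.** *Let $\kappa\ge33$ and $0<\varepsilon\le2^{-11}$, and set*
$$\underline N:=\frac1{50}\Big(\tau\kappa^{\sigma_r}+T\sqrt\kappa\,\log\frac1\varepsilon\Big),\qquad\sigma_r:=\max\Big\{0,\frac12-\frac3{4r}\Big\}.$$
*There is $p_0$, bounded by a polynomial in $\kappa,\tau,T$ and $1/\varepsilon$, with the following property. For every $p\ge p_0$, every $T$-admissible controller and every $N<\underline N$, some $h$ satisfying Assumption 2.1 gives*
$$\mathbb P\big(\|z_N-u^*\|>\varepsilon\big)\ge\tfrac34 .$$

**Remark 3.2.** For $r\ge2$, the factor $\kappa^{\sigma_r}$ is a cost of acquiring information. A controller that knew $u^*$ could bring the plant to rest there in $O(r^2\tau)$ steps, by Lemma 4.1 below.

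## 4 Nested FO algorithm and convergence results

### 4.1 Algorithm design

The controller uses its reserve authority to make short moves quickly. The following bound uses the standard moving-average motion profile [18].

**Lemma 4.1.** *For $a,b\in\mathcal X$, the plant can be moved from rest at $a$ to rest at $b$, with inputs in $\mathcal U$, in at most $5r^2\tau\|a-b\|^{1/r}+r$ steps.*

We therefore seek an optimization method for which the sum of the $1/r$-th powers of the distances between queries is small. Covering a unit distance in $\sqrt\kappa$ equal steps gives the sum $\kappa^{1/2-1/(2r)}$, which for $r\ge2$ exceeds the lower bound by a power of $\kappa$. Because the cost of a move is concave in its length, it is better to group the queries into clusters, clusters of clusters, and so on. Nested proximal steps produce this pattern.

The following procedure takes a convex function $\varphi$, a center $a\in\mathcal X$, and a number $\nu\ge1$ such that $\nabla\varphi$ is $(\nu^2/5)$-Lipschitz. It returns a point $b\in\mathcal X$ and a probability measure $\lambda$ on the points where $\nabla\varphi$ was evaluated.

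---

**Algorithm 1** $\ \mathrm{Prox}(\varphi,a,\nu)$

1. If $\nu=1$, evaluate $\nabla\varphi(a)$. Return $b=\mathrm{proj}_{\mathcal X}(a-\nabla\varphi(a))$ and the unit mass at $a$.
2. Otherwise let $\nu'=\sqrt\nu$ if $\nu>2$, and $\nu'=1$ if $\nu\le2$. Set
$$n=\lceil10\nu/\nu'\rceil,\qquad\Psi=5\varphi+2\|\cdot-a\|^2,\qquad a_0=s_0=a .$$
3. For $i=1,\dots,n$, define
$$\theta_i=\frac2{i+1},\quad A_i=\frac{i(i+1)}{n(n+1)},\quad M_i(v)=(1-\theta_i)s_{i-1}+\theta_iv,\quad\varphi_i=A_i\,\Psi\circ M_i,$$
and compute
$$(b_i,\lambda_i)=\mathrm{Prox}(\varphi_i,a_{i-1},\nu'),\quad s_i=M_i(b_i),\quad a_i=\mathrm{proj}_{\mathcal X}\Big(a_{i-1}-\int\nabla\varphi_i\,d\lambda_i\Big).$$
4. Return $b=s_n$ and $\lambda=\sum_iA_i\theta_i\mu_i$, where $\mu_i$ is the image of $\lambda_i$ under $M_i$.

---

One evaluation of $\nabla\varphi_i$ at $v$ requires one evaluation of $\nabla\varphi$ at $M_i(v)$.

We associate with each call a closed polygon from $a$ to $a$, called its *tour*. For $\nu=1$ it is the single point $a$. Otherwise, let $o_i=M_i(a_{i-1})$, so that $o_1=a$. For $i=1,\dots,n$, the tour follows the image under $M_i$ of the tour of the $i$-th subcall, which begins and ends at $o_i$. It then moves to $o_{i+1}$, with $o_{n+1}:=a$.

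The evaluation points occur, in order, among the vertices of the tour. The tour lies in $\mathcal X$, because $M_i(\mathcal X)\subseteq\mathcal X$.

---

**Algorithm 2** Nested Feedback Optimization

**Initialization:** $a^{(0)}=0$.

**Online phase**, for $j=0,\dots,\lceil\log(1/\varepsilon)\rceil-1$:

1. Run $\mathrm{Prox}(4\tilde J,a^{(j)},\sqrt{20\kappa})$, moving the plant along the tour by Lemma 4.1. At each evaluation point, wait $T$ steps and request (3).
2. Let $a^{(j+1)}$ be the returned point, and move the plant there.

Afterwards, keep the plant at rest.

---

### 4.2 Convergence analysis

For a finitely supported probability measure $\lambda$, define the averaged tangent
$$\varphi^\lambda(u):=\int\big[\varphi(v)+\nabla\varphi(v)^\top(u-v)\big]\,d\lambda(v).$$
It is affine, and $\varphi^\lambda\le\varphi$ for convex $\varphi$. The first lemma shows that the quality of the proximal step does not deteriorate with the depth of the recursion.

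**Lemma 4.2.** *The output of Algorithm 1 satisfies*
$$\varphi(b)+\tfrac25\|b-a\|^2\le\varphi^\lambda(u)+\tfrac12\|u-a\|^2\qquad\text{for all }u\in\mathcal X.\tag{4}$$
*If $\nu>1$, then with $d=\|b-a\|$ and $d_i=\|b_i-a_{i-1}\|$,*
$$\sum_{i=1}^nd_i^2\le5d^2,\qquad\|o_{i+1}-o_i\|\le9\theta_id\quad(i<n),\qquad\|o_n-a\|\le7d.\tag{5}$$

The $i$-th cluster has scale $\theta_id_i$. The factors $\theta_i$ decay like $1/i$ and the $d_i$ are square summable, so most clusters have scale $O(n^{-3/2}d)$. This is the scaling of the hard instance, and it leads to the following bound.

**Lemma 4.3.** *For $\nu\ge2$, Algorithm 1 makes $Q\le C\nu\log^4\nu$ gradient evaluations. Its tour has at most $2Q$ edges, and their lengths $\ell_1,\ell_2,\dots$ satisfy*
$$\sum_i\ell_i^{1/r}\le C\nu^{2\sigma_r}(\log\nu)^7\,\|b-a\|^{1/r}.$$

We can now state the upper bound.

**Theorem 4.4.** *Let Assumption 2.1 hold with $\kappa\ge2$, and let $0<\varepsilon\le\frac12$. In every dimension $p$, Algorithm 2 is deterministic and $T$-admissible. It brings the plant to rest within distance $\varepsilon$ of $u^*$ in at most*
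$$C_r\Big(\tau\kappa^{\sigma_r}\log^7\kappa+T\sqrt\kappa\,\log^4\kappa\,\log\frac1\varepsilon\Big)$$
*steps.*

The term containing $\tau$ does not depend on $\varepsilon$. As the error shrinks, the moves become shorter, and their durations form a geometric series, apart from the rounding to whole steps.

**Remark 4.5.** Suppose that $y$ passes through a further known stable linear filter with unit static gain. Formula (3) is unchanged, and both theorems remain valid for the error in $z$. Indeed, the filter states can be computed from past values of $h(z_k)$, and Algorithm 2 does not use them. Linearizing at transient states is useful here, because the controller never waits for the downstream dynamics to settle.

## 5 Application to sequential feedback optimization

On the plant (1), the SMTFO update of [1] with step size $\alpha$ reads
$$u_{k+1}=\mathrm{proj}_{\mathcal U}\Big((1-\alpha)u_k-\alpha\nabla h\big(z_{T\lfloor k/T\rfloor}\big)\Big),\tag{6}$$
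and SFO is the case $T=1$. Stability in the stiff directions limits $\alpha$, which then limits progress in the flat directions.

**Proposition 5.1.** *Let either $r\ge3$ and $0<\alpha\le1$, or $r=2$ and $0<\alpha\le1/\tau$. There is $C_r$ such that the following holds for $\kappa\ge C_r$. If the optimal steady state is Lyapunov stable under (1) and (6) for every $h$ satisfying Assumption 2.1, then*
$$\alpha\le\frac{C_r}{\kappa\max\{\tau,T\}} .$$
*In that case there is an $h$ in the class for which, starting from $u_0=0$, the inequality $\|z_N-u^*\|\le\varepsilon$ requires*
$$N\ge\frac{\kappa\max\{\tau,T\}}{2C_r}\log\frac1{2\varepsilon}.$$

Table 1 compares the results at a fixed small accuracy. Its last column gives the period at which the two terms of Theorem 3.1 balance. Up to logarithmic factors, linearizing more often does not reduce the optimal worst-case time, while linearizing less often increases it in proportion to $T$.

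**Table 1.** Terms proportional to $\tau$ in the worst-case time, omitting constants and logarithms.

| Lags | SFO and SMTFO, tuned as in Proposition 5.1 | Best admissible controller | Balancing period |
|---|---|---|---|
| $1$ | not covered | $\tau$ | $\tau\kappa^{-1/2}$ |
| $2$ | at least $\tau\kappa$ | $\tau\kappa^{1/8}$ | $\tau\kappa^{-3/8}$ |
| $3$ | at least $\tau\kappa$ | $\tau\kappa^{1/4}$ | $\tau\kappa^{-1/4}$ |
| $r\ge2$ | at least $\tau\kappa$ | $\tau\kappa^{1/2-3/(4r)}$ | $\tau\kappa^{-3/(4r)}$ |

## 6 Conclusion

For a known chain of $r\ge2$ lags with bounded inputs and a convex output map, controllers that linearize at visited states can reduce the number of time constants to $\kappa^{1/2-3/(4r)}$, provided that they linearize often enough. Up to logarithmic factors, no dimension-independent guarantee can do better. For a single lag, a polylogarithmic number of time constants suffices.

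These are worst-case statements. The lower bound needs many inputs, while the upper bound uses exact sensitivities and exact knowledge of the lags. Whether the logarithmic factors can be removed, and how uncertainty in the lags changes the exponent, remain open.

## Appendix A. Proof of Theorem 3.1

**The instance.** Set
$$\vartheta=\sqrt{\frac8{\kappa-1}}\le\frac12,\qquad\beta=1-\vartheta,\qquad\Lambda=\frac2{\vartheta^2},\qquad m=\Big\lceil\frac{\log(1/\varepsilon)}{4\vartheta}\Big\rceil,\qquad n=2m .$$
Then $m\ge1/\vartheta\ge\sqrt\kappa/3$. Since $\beta\ge4^{-\vartheta}\ge\frac12$, we also have $\beta^m\ge\sqrt\varepsilon/2$. Define $c_i=\frac12\sqrt\vartheta\,\beta^i$ for $0\le i\le n$, and
$$e_i=\frac1\Lambda\sum_{j=i}^nc_j,\qquad\delta_i=c_{i-1}-c_i-e_i\qquad(1\le i\le n).$$
Because $e_i\le c_i/(\Lambda\vartheta)=\vartheta c_i/2$, we have
$$\delta_i\ge\vartheta c_{i-1}/2.\tag{A.1}$$
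Summing the geometric series and using $\vartheta\le1-\beta^2\le2\vartheta$ and $\beta^{2m}\le\frac12$ gives
$$\frac{\beta^{2l}}{64}\le\sum_{j=l+1}^nc_j^2\le\frac14\qquad(0\le l\le m).\tag{A.2}$$

Let $\eta=\vartheta c_n/8$, so that $\eta\le\delta_i/4$ and $\eta\le c_i/2$ for all $i$. Put $D=\lceil4n\underline N/\eta^2\rceil$ and $p_0=nD$. Since $\eta\ge\vartheta^{3/2}\varepsilon/64$, the number $p_0$ is polynomially bounded.

Choose $n$ mutually orthogonal $D$-dimensional subspaces of $\mathbb R^p$. Draw $v_1,\dots,v_n$ independently, each uniformly from the unit sphere of its own subspace. With $\xi_0(z):=c_0$ and $\xi_i(z):=v_i^\top z$, define
$$h(z)=\frac\Lambda2\sum_{i=1}^n\big(\xi_{i-1}(z)-\xi_i(z)-\delta_i\big)_+^2 .$$
This function is convex. The difference operator has norm at most $2$, so $\nabla h$ is Lipschitz with constant $4\Lambda=\kappa-1$.

At $u^*=\sum_{i=1}^nc_iv_i$, the $i$-th bracket equals $e_i$. With $e_{n+1}:=0$, we get $v_i^\top\nabla h(u^*)=\Lambda(e_{i+1}-e_i)=-c_i$. Hence $\nabla\tilde J(u^*)=0$. By (A.2), $\frac18\le\|u^*\|\le\frac12$, so Assumption 2.1 holds.

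**Unseen directions.** Call the $i$-th term of $h$ *active* at $z$ if it is positive there. Let $t_j$ be the first time at which the controller requests a linearization while a term of index at least $j$ is active, with $t_j=\infty$ if there is none. Then $t_1\le\dots\le t_n$. Let $\mathcal E$ be the event that
$$|v_j^\top u_k|\le\eta\qquad\text{for all }j\text{ and all }k<\min\{t_j,N\}.$$
We claim that $\mathbb P(\mathcal E)\ge\frac34$.

Fix $j$, and condition on the controller's random seed and on all $v_i$ with $i\ne j$. Before $t_j$, every requested gradient involves only $v_1,\dots,v_{j-1}$. The outputs, and whether $t_j$ has been reached, depend on $v_j$ only through the numbers $v_j^\top z_k$. These are known linear combinations of the numbers $v_j^\top u_l$ with $l<k$.

Let $q_k$ be the component of $u_k$ in the $j$-th subspace for $k<t_j$, and let $q_k=0$ afterwards. By the preceding paragraph, $q_k$ is a function of $v_j^\top q_0,\dots,v_j^\top q_{k-1}$. Orthonormalize these vectors successively into $\hat q_0,\dots,\hat q_{N-1}$, adding a new direction by a fixed rule whenever $q_k$ lies in the previous span.

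Given its coordinates along $\hat q_0,\dots,\hat q_{k-1}$, the rest of $v_j$ is uniform on a sphere in their orthogonal complement. By induction, the numbers $v_j^\top\hat q_k$ have the law of the first $N$ coordinates of a uniform unit vector in $\mathbb R^D$. Since $\|q_k\|\le1$,
$$\mathbb E\max_{k<N}(v_j^\top q_k)^2\le\mathbb E\sum_{k<N}(v_j^\top\hat q_k)^2=\frac ND .$$
Markov's inequality and a union bound over $j$ give $\mathbb P(\mathcal E^c)\le nN/(D\eta^2)\le\frac14$.

**Time per direction.** Let $X$ be a sum of $r$ independent geometric variables with parameter $1/\tau$. Solving (1) gives
$$z_k=\sum_{0\le l<k}\mathbb P(X=k-l)\,u_l .$$
Moreover, $\mathbb P(X\le t)\le(t/\tau)^r$, because each summand must be at most $t$. On $\mathcal E$, splitting the sum at $l=t_j$ yields
$$|\xi_j(z_k)|\le\eta+\Big(\frac{(k-t_j)_+}\tau\Big)^r\qquad(1\le j\le n,\ k\le N).\tag{A.3}$$

Work on $\mathcal E$, and suppose that $k=t_{j+1}\le N$ for some $1\le j<n$. By (A.3), $|\xi_i(z_k)|\le\eta$ for all $i\ge j+1$. Since $2\eta<\delta_i$, no term of index $i\ge j+2$ is active. Thus term $j+1$ is active, and (A.3) and (A.1) give
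$$\Big(\frac{t_{j+1}-t_j}\tau\Big)^r>\delta_{j+1}-2\eta\ge\frac{\delta_{j+1}}2\ge\frac{\vartheta^{3/2}\beta^j}8 .$$
In particular, $t_j$ and $t_{j+1}$ are distinct request times, so $t_{j+1}-t_j\ge T$.

If $t_{m+1}\le N$, summing the last inequality over $j\le m$ gives
$$N\ge mT\ge\tfrac1{12}T\sqrt\kappa\log(1/\varepsilon).\tag{A.4}$$
For $r\ge2$, we also sum the previous inequality over $j\le1/\vartheta$. There are at least $1/(2\vartheta)$ such indices, and $\beta^j\ge\frac14$ for each of them. Hence
$$N\ge\frac\tau{2\vartheta}\Big(\frac{\vartheta^{3/2}}{32}\Big)^{1/r}\ge\tfrac1{34}\tau\kappa^{\sigma_r}.\tag{A.5}$$

**The error.** Let $r\ge2$. Together, (A.4) and (A.5) contradict $N<\underline N$, so $t_{m+1}>N$ on $\mathcal E$. Then $|\xi_j(z_N)|\le\eta\le c_j/2$ for all $j>m$, and (A.2) gives
$$\|z_N-u^*\|\ge\frac{\beta^m}{16}\ge\frac{\sqrt\varepsilon}{32}>\varepsilon .$$

Let $r=1$. If (A.4) fails, the same conclusion holds. Otherwise $N<\underline N$ forces $N<\tau/25$. Then $\|z_N\|\le N/\tau<\frac1{25}$, and the error exceeds $\frac18-\frac1{25}>\varepsilon$.

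In all cases, the error exceeds $\varepsilon$ with probability at least $\frac34$ over the directions and the seed. Some fixed choice of directions therefore has this property over the seed alone. ∎

## Appendix B. Proof of Lemma 4.1

Let $d=\|a-b\|\in(0,1]$ and $m=\lceil5r\tau d^{1/r}\rceil$. For sequences indexed by $\mathbb Z$, define
$$(\Delta q)_k=q_{k+1}-q_k,\qquad(Wq)_k=\frac1m\sum_{i=1}^mq_{k-i}.$$
Let $\omega$ be the result of applying $W^r$ to the unit step $\mathbf 1_{k\ge0}$. Then $0\le\omega_k\le1$, with $\omega_k=0$ for $k<r$ and $\omega_k=1$ for $k\ge rm$. Since $(\Delta Wq)_k=(q_k-q_{k-m})/m$, we have $|(\Delta^j\omega)_k|\le(2/m)^j$ for $j\le r$.

Set $z_k=a+\omega_k(b-a)$ and $x^j=(1+\tau\Delta)^{r-j}z$ for $0\le j\le r$. These sequences satisfy (1) with input $u=x^0$. The plant is at rest at $a$ at time $0$, and at rest at $b$ at time $rm\le5r^2\tau d^{1/r}+r$. Finally, using $d^{1-j/r}\le1$,
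$$\|u_k\|\le\frac12+\sum_{j=1}^r\binom rjd\Big(\frac{2\tau}m\Big)^j\le\frac12+\Big(1+\frac2{5r}\Big)^r-1\le e^{2/5}-\frac12<1 .\qquad∎$$

## Appendix C. Proof of Lemma 4.2

We use induction on the depth of the recursion. For $\nu=1$, smoothness gives $\varphi(b)\le\varphi^\lambda(b)+\frac1{10}\|b-a\|^2$. The point $b$ minimizes $\varphi^\lambda+\frac12\|\cdot-a\|^2$ over $\mathcal X$, and (4) follows.

Let $\nu>1$. The gradient of $\Psi$ is Lipschitz with constant $\nu^2+4\le5\nu^2$, and $A_i\theta_i^2\le4/n^2$. Thus $\nabla\varphi_i$ is Lipschitz with constant $20\nu^2/n^2\le\nu'^2/5$, and the induction hypothesis applies to each subcall.

With $A_0=0$, we have $A_i(1-\theta_i)=A_{i-1}$. Hence $\sum_{i\le j}A_i\theta_i=A_j$, and $\lambda$ is a probability measure because $A_n=1$. By the chain rule, and because $\Psi^{\mu_i}$ is an affine minorant of $\Psi$,
$$\varphi_i^{\lambda_i}(u)=A_i\Psi^{\mu_i}(M_i(u))\le A_{i-1}\Psi(s_{i-1})+A_i\theta_i\Psi^{\mu_i}(u).$$
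The point $a_i$ minimizes the $1$-strongly convex function $\varphi_i^{\lambda_i}+\frac12\|\cdot-a_{i-1}\|^2$ over $\mathcal X$. Applying (4) for the subcall at the point $a_i$, and then strong convexity, gives for all $u\in\mathcal X$
$$A_i\Psi(s_i)+\tfrac25d_i^2\le\varphi_i^{\lambda_i}(u)+\tfrac12\|u-a_{i-1}\|^2-\tfrac12\|u-a_i\|^2 .$$
Combining the last two displays and summing over $i\le j$, we obtain
$$A_j\Psi(s_j)+\tfrac25\sum_{i\le j}d_i^2+\tfrac12\|u-a_j\|^2\le\sum_{i\le j}A_i\theta_i\Psi^{\mu_i}(u)+\tfrac12\|u-a\|^2.\tag{C.1}$$
For $j=n$, this implies
$$\Psi(b)\le\Psi^\lambda(u)+\tfrac12\|u-a\|^2\le5\varphi^\lambda(u)+\tfrac52\|u-a\|^2 .$$
Dividing by $5$ proves (4).

Now let $\bar a$ minimize $\Psi$ over $\mathcal X$. Taking $u=\bar a$ in (C.1), and using $\Psi(s_j)-\Psi(\bar a)\ge2\|s_j-\bar a\|^2$, gives
$$2A_j\|s_j-\bar a\|^2+\tfrac25\sum_{i\le j}d_i^2+\tfrac12\|a_j-\bar a\|^2\le\tfrac12\|a-\bar a\|^2 .$$
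For $j=n$ we get $\|b-\bar a\|\le\frac12\|a-\bar a\|$, and hence $\|a-\bar a\|\le2d$. It follows that $\sum_id_i^2\le5d^2$ and that $\|a_j-\bar a\|\le2d$ for every $j$.

Consequently, every $b_i$ is within $(2+\sqrt5)d$ of $\bar a$. By convexity, so are all $s_i$ and $o_i$. This gives $\|o_n-a\|\le(4+\sqrt5)d\le7d$. Finally, for $i<n$,
$$o_{i+1}-o_i=\theta_{i+1}(a_i-s_i)+\theta_i(b_i-a_{i-1}),$$
whose norm is at most $(4+2\sqrt5)\theta_id\le9\theta_id$. ∎

## Appendix D. Proof of Lemma 4.3

For $\nu>2$ we have $n\le11\sqrt\nu$, and for $1<\nu\le2$ we have $n\le20$. At most $1+\log\log\nu$ square roots bring $\nu$ down to $2$ or less.

The number of evaluations satisfies $Q(\nu)/\nu\le11\,Q(\sqrt\nu)/\sqrt\nu$ for $\nu>2$. Since $11<2^4$, we obtain $Q(\nu)\le C\nu\log^4\nu$. The tour has one edge for each subcall in the recursion tree. This tree has $Q$ leaves, and every internal node has at least two children, so there are at most $2Q$ edges.

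Put $q=1/r$. Let $K(\nu)$ be the least constant such that $\sum_i\ell_i^q\le K(\nu)d^q$ for every call with parameter $\nu$, where $d=\|b-a\|$. Then $K(1)=0$. The map $M_i$ scales distances by $\theta_i$, so (5) gives
$$\sum_i\ell_i^q\le K(\nu')\sum_{i=1}^n(\theta_id_i)^q+\sum_{i<n}(9\theta_id)^q+(7d)^q.\tag{D.1}$$
In particular, $K(\nu)\le C$ for $\nu\le2$.

Suppose that $r\ge2$, so that $q\le\frac12$ and $2\sigma_r=1-\frac32q$. For $0<\gamma\le\frac23$, comparison with an integral gives
$$\sum_{i\le n}\theta_i^\gamma\le\frac{2^\gamma n^{1-\gamma}}{1-\gamma}.$$
Taking $\gamma=2q/(2-q)$ and using Hölder's inequality and (5), we find
$$\sum_i(\theta_id_i)^q\le\Big(\sum_id_i^2\Big)^{q/2}\Big(\sum_i\theta_i^\gamma\Big)^{1-q/2}\le3\cdot2^q5^{q/2}n^{1-3q/2}d^q\le7n^{2\sigma_r}d^q .$$
Taking $\gamma=q$ bounds the other two terms of (D.1) by $12n^{1-q}d^q$. Since $q\le\frac12$, we have $(1-q)/2\le2\sigma_r$. Thus, for $\nu>2$,
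$$\frac{K(\nu)}{\nu^{2\sigma_r}}\le77\,\frac{K(\sqrt\nu)}{(\sqrt\nu)^{2\sigma_r}}+132 .$$
Iterating, and using $77<2^7$, proves the claim.

For $r=1$, the Cauchy–Schwarz inequality gives $\sum_i\theta_id_i\le4d$. Then (D.1) yields $K(\nu)\le4K(\sqrt\nu)+C\log\nu$ for $\nu>2$. Hence $K(\nu)\le C\log^2\nu$. ∎

## Appendix E. Proof of Theorem 4.4

The gradient of $4\tilde J$ is $4\kappa$-Lipschitz, so $\nu=\sqrt{20\kappa}$ is a valid parameter. When the plant is at rest at $v$, formula (3) provides $\nabla\tilde J(v)=v+\nabla h(v)$. All vertices of the tours lie in $\mathcal X$, so Lemma 4.1 applies to every move. The waiting periods make the controller $T$-admissible.

Applying (4) with $u=u^*$, and using strong convexity, gives
$$2\|a^{(j+1)}-u^*\|^2\le4\tilde J(a^{(j+1)})-4\tilde J(u^*)\le\tfrac12\|a^{(j)}-u^*\|^2 .$$
Hence $\|a^{(j)}-u^*\|\le2^{-j-1}$ and $\|a^{(j+1)}-a^{(j)}\|\le2^{-j}$. In particular, the final error is at most $\varepsilon$.

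By Lemmas 4.1 and 4.3, round $j$, including the move to $a^{(j+1)}$, takes at most
$$Cr^2\tau\kappa^{\sigma_r}(\log\kappa)^7\,2^{-j/r}+r(2Q+1)+TQ$$
steps, where $Q\le C\sqrt\kappa\log^4\kappa$. Summing over the $\lceil\log(1/\varepsilon)\rceil$ rounds proves the theorem. ∎

## Appendix F. Proof of Proposition 5.1

We use the complex-analytic view of gain margins from [19]. Take $h(z)=\frac b2\|z\|^2$ with $0<b\le\kappa-1$. Then $u^*=0$, and near the origin the projection in (6) is inactive.

Let $Y$ be the sum of $r+1$ independent geometric variables, one with parameter $\alpha$ and $r$ with parameter $1/\tau$. Its law is the impulse response from the held negative gradient to $z$. The sampled loop therefore has the transfer function
$$G(\zeta)=\mathbb E\,\zeta^{\lceil Y/T\rceil},\qquad|\zeta|<1,$$
where $\zeta$ represents a delay of one period.

Suppose that $1+bG(\zeta)=0$ for some $|\zeta|<1$. Then $\zeta\ne0$, and each coordinate of the linear loop has a solution with $z_{jT}=\mathrm{Re}\,\zeta^{-j}$ for all $j\in\mathbb Z$. This solution tends to zero in the past and is unbounded in the future, which contradicts stability.

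Hence $G+1/(\kappa-1)$ omits $(-\infty,0]$ on the unit disc. Its principal square root has positive real part and is real on $[0,1)$. For $0<s_1<s_2\le\infty$, Harnack's inequality between the points $e^{-s_1T}$ and $e^{-s_2T}$ gives
$$G(e^{-s_1T})\le\Big(\frac{\tanh(s_2T/2)}{\tanh(s_1T/2)}\Big)^2\Big(G(e^{-s_2T})+\frac1{\kappa-1}\Big).\tag{F.1}$$

Set $s_1=1/\max\{\tau,T\}$ and $\gamma=\alpha/(\alpha+s_1)$. A geometric variable with parameter $a$ has Laplace transform $a/(a+e^s-1)$. We also have $Y\le T\lceil Y/T\rceil\le Y+T$ and $e^{s_1}-1\le2s_1$. Therefore
$$G(e^{-s_1T})\ge\frac\gamma{6\cdot3^r},\qquad G(e^{-sT})\le\frac\alpha{\alpha+s}(1+\tau s)^{-r}\quad(s>0).$$

If $T\ge\tau$, take $s_2=\infty$ in (F.1). This gives $\gamma/(6\cdot3^r)\le5/(\kappa-1)$.

If $T<\tau$, take $s_2=Ls_1$ with $L=24\cdot3^r$. By concavity, the ratio of hyperbolic tangents is at most $L$. Under either hypothesis on $(r,\alpha)$, we have $G(e^{-s_2T})\le2\gamma L^{-3}$. Then (F.1) gives $\gamma/(12\cdot3^r)\le L^2/(\kappa-1)$.

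In both cases $\gamma\le C_r/(2\kappa)$ for a suitable $C_r$. For $\kappa\ge C_r$, it follows that $\alpha\le2\gamma s_1\le C_rs_1/\kappa\le\frac12$.

Finally, take $h(z)=-v^\top z$ with $\|v\|=\frac12$. Then $u^*=v$ and $u_k=(1-(1-\alpha)^k)v$. Since $z_N$ is a convex combination of zero and earlier inputs,
$$\|z_N-u^*\|\ge\tfrac12(1-\alpha)^N\ge\tfrac12\,4^{-\alpha N}.$$
The bound on $N$ follows. ∎

## References

[1] S. Huang and S. Grammatico. Sequential feedback optimization with application to wind farm control. arXiv:2507.15127, 2025.

[2] S. Huang and S. Grammatico. Hybrid sequential feedback optimization for wind farm power maximization. arXiv:2609.17859, 2026.

[3] S. Huang and S. Grammatico. Stochastic sequential feedback optimization for wind farm control under time-varying inflow. arXiv:2610.04055, 2026.

[4] A. Hauswirth, Z. He, S. Bolognani, G. Hug, and F. Dörfler. Optimization algorithms as robust feedback controllers. *Annual Reviews in Control*, 2024.

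[5] M. Bianchi and F. Dörfler. A stability condition for online feedback optimization without timescale separation. arXiv:2412.10964, 2024.

[6] N. Yousefi and J. W. Simpson-Porco. Removing time-scale separation in feedback-based optimization via estimators. arXiv:2511.03903, 2025.

[7] G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano, and R. Carli. Timescale separation through the lens of operator theory. arXiv:2608.02443, 2026.

[8] W. H. Moase and C. Manzie. Fast extremum-seeking for Wiener–Hammerstein plants. *Automatica*, 2012.

[9] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[11] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.

[12] Y. Arjevani, O. Shamir, and N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. *Algorithmic Learning Theory*, 2020.

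[13] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. *Advances in Neural Information Processing Systems*, 2020.

[14] M. Muehlebach and M. I. Jordan. Continuous-time lower bounds for gradient-based algorithms. arXiv:2002.03546, 2020.

[15] C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. arXiv:1908.01089, 2019.

[16] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.

[17] G. Lan and Y. Ouyang. Accelerated gradient sliding for structured convex optimization. *Computational Optimization and Applications*, 2022.

[18] L. Biagiotti and C. Melchiorri. FIR filters for online trajectory planning with time- and frequency-domain specifications. *Control Engineering Practice*, 2012.

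[19] A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *International Journal of Control*, 1980.
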